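# Constant-Bit Shampoo with Full-Precision Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shampoo keeps dense preconditioners, and storing them in 4 bits is a practical way to cut its memory. The regret bound of Wang et al. for such compression contains the sum of all quantization errors. We observe that, in every fixed number format, this sum can inflate the bound by a factor of order $mn$ for $m\times n$ weights. We design randomized compression schemes that remove the error terms. With $b\ge4$ bits per preconditioner entry and one short counter, one-sided Shampoo attains its full-precision regret bound in expectation, up to a factor $1+O(b^{1/4}2^{-b})$. This factor is at most $2.23$ for 4 bits and $1.04$ for 8 bits. For the original two-sided update, we obtain the error-free bound up to a factor $1+O(2^{-b/4})$. Neither factor depends on the horizon, the dimensions or the condition number.

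## 1 Introduction

Shampoo [1] multiplies the gradient of a weight matrix by inverse roots of accumulated gradient covariances. These dense matrices can take more memory than the weights. Wang et al. [2] showed experimentally that 4-bit storage preserves Shampoo's performance. For gradients of rank at most $r$, their Theorem 1 bounds the regret by

$$
\sqrt{2r}\,D_F\Big[2^{1/4}m\rho_T^{1/4}+\operatorname{tr}\tilde L_T^{1/4}\Big]\Big[2^{1/4}n\mu_T^{1/4}+\operatorname{tr}\tilde R_T^{1/4}\Big].\tag{1}
$$

Here $\tilde L_T,\tilde R_T$ are the exact preconditioners and $D_F$ bounds the Frobenius distance to the comparator. The quantities $\rho_T,\mu_T$ add up the spectral norms of all quantization errors. The authors note that (1) is loose.

Sharper bounds have since been found for exact preconditioners [3, 4, 5]. The guarantees we know for compressed Shampoo still contain accumulated errors [6, 7] or assume a bounded preconditioner spectrum [8]. There are two obstacles. A low-bit matrix cannot resolve small eigenvalues, and late in a run each new gradient is far smaller than the rounding unit.

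**Contributions:** We show that a constant number of bits per entry overcomes both obstacles.

Firstly, we give a $b$-bit one-sided Shampoo whose expected regret is at most $\Gamma_b\sqrt2\,D\,\mathbb E\operatorname{tr}\tilde L_T^{1/2}$, where $D$ bounds the *spectral* distance to the comparator (Theorem 1). Apart from $\Gamma_b$, this is the full-precision bound of [3, 4], the strongest of the Shampoo guarantees compared in [5]. We have $\Gamma_4\le2.23$, and $\Gamma_b\to1$ exponentially.

Secondly, we treat the two-sided update analyzed in [2]. We remove $\rho_T$, $\mu_T$ and $r$ from (1) and replace $D_F$ by $D$, at the cost of a factor $1+O(2^{-b/4})$ (Theorem 2).

Finally, we show that no choice of rounding rule lets (1) yield these results (Proposition 1).

## 2 Preliminaries

This section fixes the online setting and the way memory is counted.

**Notations.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. The pseudoinverse is $A^\dagger$, and $\operatorname{tr}A^p$ means $\operatorname{tr}(A^p)$. For a positive semidefinite (PSD) matrix $A$, we put $\|x\|_A^2=x^{\mathsf T}Ax$.

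### 2.1 Shampoo and Its Regret

Let $\mathcal W$ be a compact convex subset of $\mathbb R^{m\times n}$, or the whole space. At step $t$ the learner plays $W_t\in\mathcal W$, receives a differentiable convex loss $f_t$, and computes $G_t=\nabla f_t(W_t)$. The loss may depend on all random choices made in earlier steps. To ensure integrability, we assume that the gradients are bounded by some constant, which enters no result.

Fix a comparator $W^*\in\mathcal W$ and put $\Delta_t=W_t-W^*$. Let $D$ be a number with $\|\Delta_t\|_2\le D$ almost surely for $t\le T$. For $\epsilon>0$, define

$$
\mathrm{Reg}_T=\sum_{t=1}^T\big(f_t(W_t)-f_t(W^*)\big),\qquad
\tilde L_T=\epsilon I+\sum_{t=1}^TG_tG_t^{\mathsf T},\qquad
\tilde R_T=\epsilon I+\sum_{t=1}^TG_t^{\mathsf T}G_t .
$$

All our algorithms use the update

$$
W_{t+1}\in\arg\min_{W\in\mathcal W}\ \eta\langle G_t,W\rangle+\tfrac12\|W-W_t\|_{(t)}^2,\qquad \|X\|_{(t)}^2=\langle X,A_tXB_t\rangle .\tag{2}
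$$

Without constraints, one can take $W_{t+1}=W_t-\eta A_t^\dagger G_tB_t^{-1}$. Exact two-sided Shampoo has $A_t=\tilde L_t^{1/4}$ and $B_t=\tilde R_t^{1/4}$. Exact one-sided Shampoo has $A_t=\tilde L_t^{1/2}$ and $B_t=I$, and with $\eta=D/\sqrt2$ it satisfies [3, 4]

$$
\mathrm{Reg}_T\le\sqrt2\,D\operatorname{tr}\tilde L_T^{1/2}.\tag{3}
$$

The spectral norm matters here. In terms of $D_F$, a scalar adaptive step size already does as well as (1), so such bounds do not show the value of storing a matrix [3].

### 2.2 Low-Bit States

As in [2], arithmetic within a step is exact, and we compress the preconditioner state carried between steps. The next state depends only on the current state, the gradient and fresh random bits.

A preconditioner of order $m$ is *$b$-bit* if its state always fits in $bm(m+10)$ bits plus one integer counter. This includes every scale factor and buffer. Our counters have expected length

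$$
O\big(b+\log m+\log\log(3+\mathbb E\operatorname{tr}\tilde L_T/\epsilon)\big)\tag{4}
$$

bits, and similarly on the right side. For comparison, the 4-bit format of [2] uses $4.5$ bits per entry and $m$ full-precision eigenvalues.

## 3 Methodology

We describe the ingredients of the two schemes and then give the algorithms.

### 3.1 Quantizing a Factor of the Square Root

For the one-sided method we keep a surrogate $H$ of $\tilde L_t^{1/2}$. We factor it as $H=(\operatorname{tr}H)\,CC^{\mathsf T}$, where $C$ is lower triangular and $\|C\|_F=1$. A small Frobenius error in $C$ gives a small relative nuclear error in $H$, whatever the condition number. Li et al. [8] introduced Cholesky quantization of the preconditioner itself. Factoring its square root is what matches the error to (3).

Given a unit vector $x\in\mathbb R^d$ and $q>1$, round each coordinate of $q\sqrt d\,x$ to an adjacent integer, independently and without bias. Store the resulting integer vector $z$, and set

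$$
\mathcal Q_q(x)=z/\|z\|_2 .
$$

This is the rounding of QSGD [9] followed by normalization. We apply it to a triangular matrix by listing its $d=m(m+1)/2$ entries.

### 3.2 Sampling the Increments

Requantizing $C$ at every step would create $T$ errors. Instead, we replace each increment of $H$ by random rank-one terms of weight $\kappa\operatorname{tr}H$. The terms wait in a small buffer and are merged into $C$ when it fills.

The number of merges per doubling of $\operatorname{tr}H$ is then bounded in terms of $b$ alone. Merges preserve the trace, so $\operatorname{tr}H$ is determined by the number of samples drawn. It is a Morris counter [10].

### 3.3 Handling Two Sides

The two-sided bound involves $\operatorname{tr}\tilde L_T^{1/4}$, which is more sensitive to small eigenvalues. Here we store $L=\lambda I+YY^{\mathsf T}$ and append columns to $Y$ by online leverage score sampling [11].

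Following [2], merges quantize eigenvectors. We first scale them by the singular values of $Y$, so that the important ones receive more bits. The total length is controlled by

$$
\Lambda(\lambda,Y)=\tfrac1m\ln\det(I+YY^{\mathsf T}/\lambda),
$$

and we raise $\lambda$ whenever $\Lambda$ exceeds a threshold.

Let $[\cdot]_\lambda$ round every entry to the nearest multiple of $2\delta\sqrt{\lambda/m}$. This moves a column by at most $\delta\sqrt\lambda$.

### 3.4 Overall Algorithms

For an integer $b\ge4$, Algorithm 1 uses

$$
q=\frac{4^b}{9},\qquad q'=\frac{3\cdot2^b}{8},\qquad \zeta=\frac{\sqrt{2b+2}}{q},\qquad \kappa=\frac\zeta m,\qquad k=\Big\lceil\frac m{2b+2}\Big\rceil .
$$

**Algorithm 1: $b$-bit one-sided Shampoo.** Start with $H=\sqrt\epsilon I$ and $j=0$. At step $t$:

1. Set $A_t=(H^2+G_tG_t^{\mathsf T})^{1/2}$ and $B_t=I$. Compute $W_{t+1}$ by (2).
2. Set $P_t=A_t-H\succeq0$ and $\tau=\operatorname{tr}P_t$.
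3. While $\tau>0$:
   - Set $w=\kappa\operatorname{tr}H$ and $\gamma=\min\{1,\tau/w\}$. Replace $\tau$ by $\tau-\gamma w$.
   - *Trial.* With probability $\gamma$, do the following. Draw $u$ from an orthonormal eigenbasis of $P_t$, with probabilities proportional to the eigenvalues. Set $\hat u=\mathcal Q_{q'}(u)$, add $w\hat u\hat u^{\mathsf T}$ to $H$, and increase $j$ by one.
   - *Merge.* If $j$ has just become a multiple of $k$, write $H=(\operatorname{tr}H)CC^{\mathsf T}$ and replace $C$ by $\mathcal Q_q(C)$.

We write $H_t$ for the value of $H$ after step $t$.

**Algorithm 2: $b$-bit two-sided Shampoo.** The parameters are $\theta,\delta,\alpha,\ell>0$. Start with $\lambda=\epsilon e^{-\ell}$ and $Y=[\sqrt{\epsilon-\lambda}\,I]_\lambda$. Throughout, $L$ and $\Lambda$ refer to the current pair $(\lambda,Y)$. At step $t$:

1. For each column $g$ of $G_t$ in turn, set $\gamma=\min\{1,\|g\|_{L^{-1}}^2/\theta^2\}$. With probability $\gamma$, accept $y=g/\sqrt\gamma$ and append a column $\hat y$ to $Y$. Here $\hat y=[y]_\lambda$ if $\Lambda\le\ell$ before appending, and $\hat y=y$ otherwise.
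2. Set $A_t=L^{1/4}$. Obtain $B_t$ from a second copy of the procedure, of order $n$, run on $G_t^{\mathsf T}$. Compute $W_{t+1}$ by (2).
3. *Merge.* If $\Lambda>\ell$, multiply $\lambda$ by $e^\alpha$ repeatedly until $\Lambda\le\ell$, then take a thin SVD $Y=U\Sigma V^{\mathsf T}$ and replace $Y$ by $[U\Sigma]_\lambda$.

An unrounded column is appended only when a merge is due in the same step, so it is never stored.

## 4 Theoretical Analysis

We first show why a new argument is needed, and then analyze the two algorithms. Appendix A collects standard tools, and Appendix B contains the proofs.

The algorithm behind (1) starts from $L_0=0$, rounds $J_t=L_{t-1}+G_tG_t^{\mathsf T}$ to $L_t$, and sets $\rho_T=\sum_t\|J_t-L_t\|_2$. By a *format* we mean a set $\{2^iC:i\in\mathbb Z,\ C\in\mathcal C_0\}$, where $\mathcal C_0$ is a finite set of matrices. This covers every fixed-length code, even with an unbounded shared exponent.

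**Proposition 1.** *For every format there is a constant $K_0$ with the following property. If $G_t=e_1e_1^{\mathsf T}$ and $L_t$ lies in the format for all $t$, then $\rho_T\ge T-K_0$.*

The same holds for $\mu_T$. On this sequence, (1) is therefore at least $(2-o(1))\,mnD_F\sqrt T$ for every deterministic or random rounding rule. Both theorems below give $O(D\sqrt T)$ as $T\to\infty$, with an absolute constant.

The next lemma splits the error of $\mathcal Q_q$ into a centered part and a second-order part.

**Lemma 1.** *Let $C$ be a unit vector in $\mathbb R^m$, or a lower triangular matrix of order $m$ with $\|C\|_F=1$. Let $d$ be its number of free entries and $\hat C=\mathcal Q_q(C)$.*

1. *The stored vector $z$ lies in a fixed set of at most $(4.14(q+1.5))^d$ points.*
2. *We have $\hat C\hat C^{\mathsf T}-CC^{\mathsf T}=M+N$, where $M,N$ are symmetric, $\mathbb EM=0$, $\operatorname{tr}N=0$ and $\mathbb E\|N\|_*\le1/(2q^2)$.*
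3. *In the triangular case, $\mathbb E\|M\|_F^2\le1/(mq^2)$.*

The errors pass through a matrix square root at every later step. We show that their centered parts nevertheless add in quadrature. Define

$$
v=2\zeta+q^{-2},\qquad \beta=\tfrac12\big(\zeta+q^{-2}+q'^{-2}\big),\qquad \Gamma_b=\frac{1+\beta/4}{1-\sqrt v-\beta}.
$$

Both $v$ and $\beta$ decrease with $b$. At $b=4$ we have $\sqrt v<0.473$ and $\beta<0.0702$.

**Lemma 2.** *Algorithm 1 satisfies $(1-\sqrt v-\beta)\,\mathbb E\operatorname{tr}H_T\le\mathbb E\operatorname{tr}\tilde L_T^{1/2}$.*

**Theorem 1.** *For every $b\ge4$, Algorithm 1 stores at most $bm(m+1)$ bits and one counter. With $\eta=D/\sqrt2$, for all $m,n,T$ and $\epsilon>0$,*

$$
\mathbb E\,\mathrm{Reg}_T\le\Gamma_b\sqrt2\,D\;\mathbb E\operatorname{tr}\tilde L_T^{1/2},\qquad \Gamma_b=1+O(b^{1/4}2^{-b}).
$$

| Bits $b$ | 4 | 5 | 6 | 8 |
|---|---|---|---|---|
| Upper bound on $\Gamma_b$ | 2.23 | 1.37 | 1.16 | 1.04 |

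To compare with (1), note that $\|\tilde L_T\|_2\le\operatorname{tr}\tilde R_T\le(\operatorname{tr}\tilde R_T^{1/4})^4$. Hence

$$
\operatorname{tr}\tilde L_T^{1/2}\le\operatorname{tr}\tilde L_T^{1/4}\operatorname{tr}\tilde R_T^{1/4}.
$$

Since $\Gamma_4<\sqrt5$, for $r\ge5$ and $D\le D_F$ our 4-bit expression is smaller than (1) *even with $\rho_T=\mu_T=0$*.

We turn to Algorithm 2. Let $\hat L=\epsilon I+\sum yy^{\mathsf T}$, summed over the vectors accepted in $T$ steps. Let $V_p$ be the initial value of $\operatorname{tr}L^p$ plus the sum of the nuclear norms of all changes of $L^p$. Put

$$
\varphi=\frac{5\min\{\ell,\alpha+\delta\}}{\theta^2},\qquad \omega=\frac{\sqrt2\,\delta}{1-e^{-\alpha/2}},\qquad \ell_2=\frac{\ell}{2\ln2}.
$$

**Lemma 3.** *Assume $2\delta\le\theta\le1$, $\varphi<1$ and $\omega<\sqrt\ell$.*

1. *Besides a counter for $\lambda$, the state takes at most $\bar b\,m(m+10)$ bits, where*
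$$
\bar b=1.2+\ell_2+\log_2\Big(2+\frac{\min\{1,\sqrt\ell\}}{\delta}\Big)+\varphi\Big(\ell_2+\log_2\frac1\delta+2\Big).
$$
2. *For $p\in\{1/4,1/2\}$, on every run,*
$$
V_p\le K_1\operatorname{tr}\hat L^p,\qquad K_1=1+\frac{(1+5\omega)e^{\alpha/2}}{e^{(\sqrt\ell-\omega)^2/4}-1}.
$$
3. *With $K_2=\sqrt{1+4\theta^2}\,(1+\sqrt5\,\delta/\theta)^2$,*
$$
\mathbb E\sum_{t=1}^T\|A_t^{-1}G_t\|_F^2\le2K_2\,\mathbb EV_{1/2}.
$$

**Theorem 2.** *There is an absolute constant $K$ such that, for every $b\ge4$, Algorithm 2 has parameters depending only on $b$ for which both preconditioners are $b$-bit and the following holds. With $\bar L=\mathbb E\tilde L_T$ and $\bar R=\mathbb E\tilde R_T$, for every $\eta>0$,*

$$
\mathbb E\,\mathrm{Reg}_T\le(1+K2^{-b/4})\Big[\frac{D^2}{2\eta}\operatorname{tr}\bar L^{1/4}\operatorname{tr}\bar R^{1/4}+\eta\sqrt{\operatorname{tr}\bar L^{1/2}\operatorname{tr}\bar R^{1/2}}\Big].
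$$

*In particular, $\eta=D/\sqrt2$ gives*

$$
\mathbb E\,\mathrm{Reg}_T\le(1+K2^{-b/4})\sqrt2\,D\operatorname{tr}\bar L^{1/4}\operatorname{tr}\bar R^{1/4}.
$$

For a fixed sequence of linear losses, $\bar L=\tilde L_T$ and $\bar R=\tilde R_T$.

## 5 Related Work

**Regret of exact Shampoo.** Gupta et al. [1] proved (1) without error terms. Xie et al. [3] and An et al. [4] analyzed the one-sided method. Jiang et al. [5, Theorem C.1] removed the rank factor and introduced the spectral distance for the two-sided method. These improvements in geometry are theirs. Our contribution is to obtain them from a constant number of bits per entry.

**Sketched preconditioners.** Feinberg et al. [6] combine Shampoo with frequent directions [12] and obtain a bound of the form (1). Yang et al. [7] reduce the weight of the accumulated errors and treat the one-sided case, but additive error terms remain. Merging a buffer periodically is familiar from [12]. Calandriello et al. [13] use leverage score sampling in second-order online learning.

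**Quantized optimizer states.** Li et al. [8] prove nonconvex convergence of 4-bit Shampoo when the preconditioner's eigenvalues stay in a fixed interval. Tang et al. [14] retain the rates of Adam and Muon with mantissa length logarithmic in the horizon. Stalling, dithering and the choice of which quantity to round are studied in [15, 16, 17]. The closest precedent for our approach is Golovin et al. [18], who use Morris counters for per-coordinate learning rates with regret guarantees.

## 6 Conclusions, Limitations, and Broader Impact

Accumulated quantization error is avoidable in the regret of Shampoo. Four bits per entry preserve the one-sided full-precision bound up to a factor $2.23$, and the overhead decays exponentially with the bitwidth for both the one-sided and two-sided updates.

**Limitations.** Our bounds hold in expectation and concern new compression schemes, not the implementation of [2]. Entries are encoded jointly, temporary workspace is not counted, and we report no experiments. The constant $K$ from our proof is very large, so Theorem 2 is qualitative at small bitwidths. That theorem also uses mean covariances, and it does not recover the further refinement of [5] in which one trace becomes a spectral norm. We do not claim that either rate in $b$ is optimal.

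**Broader Impact.** The results are theoretical. They may help in designing optimizers whose precision need not grow with the length of training.

## A Technical Tools

A Euclidean ball of radius $a$ in $\mathbb R^d$ has volume at most $(2\pi e\,a^2/d)^{d/2}\le(4.14\,a/\sqrt d)^d$. We also use the following classical facts [19, 20].

**Lemma 4.** *Let $A,B$ be PSD, let $0<p\le1$, and let $X,Y$ have equal size.*

1. *If $A\preceq B$, then $A^p\preceq B^p$. If also $A\succ0$, then $B^{-p}\preceq A^{-p}$.*
2. *We have $\operatorname{tr}(A+B)^p\le\operatorname{tr}A^p+\operatorname{tr}B^p$. Both $\operatorname{tr}A^p$ and $(\operatorname{tr}A^p)^{1/p}$ are concave in $A$.*
3. *The ordered singular values satisfy $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$.*
4. *We have $\|(XX^{\mathsf T})^{1/2}-(YY^{\mathsf T})^{1/2}\|_F\le\sqrt2\|X-Y\|_F$.*
5. *If a function $F$ is $c$-Lipschitz on an interval containing the spectra of $A$ and $B$, then $\|F(A)-F(B)\|_F\le c\|A-B\|_F$.*

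The next two lemmas are standard in the analysis of AdaGrad. We include proofs because our $A_t$ may be singular.

**Lemma 5.** *Suppose $A_t\succeq0$, $B_t\succ0$, and the range of $A_t$ contains that of $G_t$. With $A_0=0$ and $B_0=0$, update (2) satisfies*

$$
\mathrm{Reg}_T\le\frac1{2\eta}\sum_{t=1}^T\big(\|\Delta_t\|_{(t)}^2-\|\Delta_t\|_{(t-1)}^2\big)+\frac\eta2\sum_{t=1}^T\langle G_t,A_t^\dagger G_tB_t^{-1}\rangle .
$$

*Proof.* Optimality in (2) and Young's inequality give, respectively,

$$
2\eta\langle G_t,\Delta_{t+1}\rangle\le\|\Delta_t\|_{(t)}^2-\|\Delta_{t+1}\|_{(t)}^2-\|W_t-W_{t+1}\|_{(t)}^2,
$$

$$
2\eta\langle G_t,W_t-W_{t+1}\rangle\le\eta^2\langle G_t,A_t^\dagger G_tB_t^{-1}\rangle+\|W_t-W_{t+1}\|_{(t)}^2 .
$$

Add these, use $f_t(W_t)-f_t(W^*)\le\langle G_t,\Delta_t\rangle$, and sum over $t$. ∎

**Lemma 6.** *If $H\succeq0$ and $A=(H^2+GG^{\mathsf T})^{1/2}$, then $A\succeq H$ and $\langle G,A^\dagger G\rangle\le2\operatorname{tr}(A-H)$.*

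*Proof.* The first claim is Lemma 4(1). It implies that the range of $A$ contains that of $H$. Expanding then gives

$$
\operatorname{tr}\big(A^\dagger(A^2-H^2)\big)=2\operatorname{tr}(A-H)-\operatorname{tr}\big((A-H)A^\dagger(A-H)\big),
$$

and the last trace is nonnegative. ∎

## B Proofs

### Proof of Proposition 1

For each nonzero $C\in\mathcal C_0$, only finitely many members of the format lie within $\|C\|_2/2$ of $C$. By scaling, there is $c>0$ such that distinct members $X,Y$ satisfy $\|X-Y\|_2\ge c\|X\|_2$.

Put $K_0=2/c$, and let $t_0\in\{0,\dots,T\}$ be the last time with $\|L_{t_0}\|_2<K_0$. Telescoping gives

$$
\rho_{t_0}\ge\|t_0e_1e_1^{\mathsf T}-L_{t_0}\|_2\ge t_0-K_0 .
$$

For $t>t_0$, either $L_t=L_{t-1}$ or $\|L_t-L_{t-1}\|_2\ge2$. In both cases $\|J_t-L_t\|_2\ge1$. ∎

### Proof of Lemma 1

(1) We have $\|z\|_2\le(q+1)\sqrt d$. The unit cubes centered at such integer points have disjoint interiors and lie in a ball of radius $(q+1.5)\sqrt d$. Compare volumes.

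(2) Write $z/(q\sqrt d)=C+\Xi$. The free entries of $\Xi$ are independent and centered, with variance at most $1/(4q^2d)$. Also $\|\Xi\|_F<1$. Define

$$
\Xi_\perp=\Xi-\langle C,\Xi\rangle C,\qquad M=C\Xi_\perp^{\mathsf T}+\Xi_\perp C^{\mathsf T},
$$

so that $\mathbb EM=0$, and let $N$ be the remainder.

If $\Xi_\perp=0$, then $\hat C=C$ and $N=0$. Otherwise put $U=\Xi_\perp/\|\Xi_\perp\|_F$ and write $C+\Xi=\nu(\cos\psi\,C+\sin\psi\,U)$ with $\nu>0$. Then

$$
N=\sin^2\psi\,(UU^{\mathsf T}-CC^{\mathsf T})+\sin\psi\,(\cos\psi-\nu)(CU^{\mathsf T}+UC^{\mathsf T}),
$$

$$
\|\Xi\|_F^2=\sin^2\psi+(\cos\psi-\nu)^2 .
$$

The $2\times2$ coefficient matrix of $N$ has eigenvalues $\pm\xi$, where $\xi=|\sin\psi|\,\|\Xi\|_F\le\|\Xi\|_F^2$. Diagonalizing it gives $N=\xi(U_1U_1^{\mathsf T}-U_2U_2^{\mathsf T})$ with $\|U_1\|_F=\|U_2\|_F=1$. Thus $\operatorname{tr}N=0$ and

$$
\mathbb E\|N\|_*\le2\,\mathbb E\|\Xi\|_F^2\le\frac1{2q^2}.
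$$

(3) On lower triangular matrices, the map $\Xi\mapsto M$ is an orthogonal projection followed by $X\mapsto CX^{\mathsf T}+XC^{\mathsf T}$. Composing with a projection cannot increase the Hilbert–Schmidt norm of a linear map. With $c_j$ the columns of $C$, independence therefore gives

$$
\mathbb E\|M\|_F^2\le\frac1{4q^2d}\sum_{i\ge j}\|c_je_i^{\mathsf T}+e_ic_j^{\mathsf T}\|_F^2
=\frac1{4q^2d}\sum_{i\ge j}\big(2\|c_j\|_2^2+2C_{ij}^2\big)\le\frac{2m+2}{4q^2d}=\frac1{mq^2}.\qquad∎
$$

### Proof of Lemma 2

Call each trial and each merge an *operation*. Their total number is bounded, because $\operatorname{tr}P_t\le\|G_t\|_*$ and $w\ge\kappa m\sqrt\epsilon$. We may therefore sum conditional expectations over operations.

Let $\mathbb E_i$ condition on everything before operation $i$, and let $h_i$ be $\operatorname{tr}H$ at that moment. Put $h=\operatorname{tr}H_T$. A successful trial multiplies the trace by $1+\kappa$, and nothing else changes it.

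**Errors of single operations.** Write the change of $H$ in a trial as

$$
\gamma w\,P_t/\operatorname{tr}P_t+M_i+N_i,
$$

where $M_i$ is the change minus its conditional mean. Since $\mathbb Euu^{\mathsf T}=P_t/\operatorname{tr}P_t$, Lemma 1(2) gives $\operatorname{tr}N_i=0$ and $\|N_i\|_*\le\gamma w/(2q'^2)$. Moreover,

$$
m\,\mathbb E_i\|M_i\|_F^2/h_i\le m\gamma w^2/h_i=\zeta\gamma w .
$$

By Lemma 1, the change in a merge is $M_i+N_i$, where $\mathbb E_iM_i=0$, $\operatorname{tr}N_i=0$, and

$$
\mathbb E_i\|N_i\|_*\le h_i/(2q^2),\qquad m\,\mathbb E_i\|M_i\|_F^2/h_i\le h_i/q^2 .
$$

**Sums of errors.** The values $\gamma w$ in step $t$ add up to $\operatorname{tr}P_t$. Writing $\mathcal I_t$ for the operations of step $t$, we get

$$
H_t=A_t+\sum_{i\in\mathcal I_t}(M_i+N_i),\qquad \mathbb Eh=\operatorname{tr}H_0+\mathbb E\sum_{t=1}^T\operatorname{tr}P_t .\tag{5}
$$

The trace grows by a factor $(1+\kappa)^k\ge1+k\kappa$ between merges, and $k\kappa\ge\zeta/(2b+2)=1/(q^2\zeta)$. Hence $\sum_{\text{merges}}h_i\le(1+q^2\zeta)h$. Adding the bounds for trials and merges yields

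$$
\mathbb E\sum_i\frac{m\|M_i\|_F^2}{h_i}\le v\,\mathbb Eh,\qquad \mathbb E\sum_i\|N_i\|_*\le\beta\,\mathbb Eh .\tag{6}
$$

**Propagation through the square root.** Put $O_t=H_{t-1}A_t^\dagger$ and $Z_t=G_t^{\mathsf T}A_t^\dagger$. Then

$$
A_t=H_{t-1}O_t+G_tZ_t,\qquad O_t^{\mathsf T}O_t+Z_t^{\mathsf T}Z_t\preceq I .\tag{7}
$$

Starting from $X_0=H_0$ and $S_0=F_0=0$, define

$$
X_t=X_{t-1}O_t+G_tZ_t,\qquad S_t=S_{t-1}O_t+\sum_{i\in\mathcal I_t}M_i,\qquad F_t=F_{t-1}O_t+\sum_{i\in\mathcal I_t}N_i .
$$

By (5) and (7), $H_t=X_t+S_t+F_t$. We bound the three traces.

First, (7) implies $X_tX_t^{\mathsf T}\preceq X_{t-1}X_{t-1}^{\mathsf T}+G_tG_t^{\mathsf T}$. Hence $X_TX_T^{\mathsf T}\preceq\tilde L_T$, and $\operatorname{tr}X_T\le\|X_T\|_*\le\operatorname{tr}\tilde L_T^{1/2}$.

Second, $\|O_t\|_2\le1$ gives $\operatorname{tr}F_T\le\sum_i\|N_i\|_*$.

Third, follow the quantity $m\|S\|_F^2/\operatorname{tr}H$ one operation at a time. Multiplying $S$ by $O_t$ cannot increase it. Since $\mathbb E_iM_i=0$ and $\operatorname{tr}H$ never decreases, operation $i$ increases it by at most $m\,\mathbb E_i\|M_i\|_F^2/h_i$ in conditional mean. So (6) gives $\mathbb E[m\|S_T\|_F^2/h]\le v\,\mathbb Eh$. By Cauchy–Schwarz,

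$$
\mathbb E\operatorname{tr}S_T\le\mathbb E\sqrt m\,\|S_T\|_F\le\sqrt{\mathbb E[m\|S_T\|_F^2/h]\;\mathbb Eh}\le\sqrt v\,\mathbb Eh .
$$

Together with (6), these bounds give $\mathbb Eh\le\mathbb E\operatorname{tr}\tilde L_T^{1/2}+(\sqrt v+\beta)\mathbb Eh$. ∎

### Proof of Theorem 1

**Memory.** We store $j$, the last quantized triangular factor, and the at most $k-1<m/(2b+2)$ vectors drawn since. Before the first merge, the factor is the known matrix $I/\sqrt m$. All weights are determined by $j$, because $\operatorname{tr}H=m\sqrt\epsilon(1+\kappa)^j$.

For $b\ge4$ we have $4.14(q+1.5)\le2^{2b-1}$ and $4.14(q'+1.5)\le2^{b+1}$. By Lemma 1(1), the number of bits is at most

$$
(2b-1)\frac{m(m+1)}2+\frac m{2b+2}\,(b+1)m\le bm(m+1).
$$

Lemma 2, the formula for $\operatorname{tr}H$ and Jensen's inequality give (4).

**Regret.** Apply Lemma 5. Its first sum is $\sum_t\langle\Delta_t\Delta_t^{\mathsf T},A_t-A_{t-1}\rangle$. Here $A_1=H_0+P_1$, and for $t\ge2$, (5) gives

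$$
A_t-A_{t-1}=P_t+\sum_{i\in\mathcal I_{t-1}}(M_i+N_i).
$$

The point $W_t$ is computed before the operations in $\mathcal I_{t-1}$, so the terms with $M_i$ have mean zero. We have $0\preceq\Delta_t\Delta_t^{\mathsf T}\preceq D^2I$, and $N_i$ is symmetric and traceless. Therefore $\langle\Delta_t\Delta_t^{\mathsf T},N_i\rangle\le D^2\|N_i\|_*/2$.

By (5) and (6), the first sum has mean at most $D^2(1+\beta/2)\mathbb Eh$. By Lemma 6 and (5), the second has mean at most $2\,\mathbb Eh$. With $\eta=D/\sqrt2$,

$$
\mathbb E\,\mathrm{Reg}_T\le\Big(\frac{D^2}{2\eta}\big(1+\beta/2\big)+\eta\Big)\mathbb Eh=\sqrt2\,D\,(1+\beta/4)\,\mathbb Eh .
$$

Lemma 2 now gives the bound. The estimate of $\Gamma_b$ follows from $v,\beta=O(\sqrt b\,4^{-b})$. ∎

### Proof of Lemma 3

An *epoch* starts with the rounding at initialization or in a merge, and lasts until the next merge. Its first $m$ columns are its *base*.

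Before the base is rounded, $\ell-\alpha\le\Lambda\le\ell$, because multiplying $\lambda$ by $e^\alpha$ lowers $\Lambda$ by at most $\alpha$. The rounding error has Frobenius norm at most $\delta\sqrt{m\lambda}$. Since $\ln(1+x^2)$ is 1-Lipschitz, Lemma 4(3) shows that rounding changes $\Lambda$ by at most $\delta$. Every epoch therefore starts with $\Lambda\ge\max\{0,\ell-\alpha-\delta\}$.

For an appended column, put $\chi=\|\hat y\|_{L^{-1}}$, with $L$ taken before appending. Then $\chi\ge\theta-\delta\ge\theta/2$, so $m\Lambda$ rises by $\ln(1+\chi^2)\ge\theta^2/5$. As long as $\Lambda\le\ell$, the columns appended in the epoch satisfy

$$
\text{their number}\le\varphi m,\qquad \sum\ln(1+\chi^2)\le\varphi m/5 .\tag{8}
$$

In particular, at most $\lfloor\varphi m\rfloor+1\le m$ appended columns are rounded in one epoch.

**(1)** Suppose the decoder knows $\lambda$ and a matrix $L'\succeq\lambda I$. Consider the grid points of $L'^{-1}$-norm at most $a$. Their grid cells lie in the corresponding ellipsoid of radius $a+\delta$. Comparing volumes, there are at most

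$$
\det(L'/\lambda)^{1/2}\big(2.07(1+a/\delta)\big)^m
$$

such points.

To encode a grid point of norm $\chi$, write $i=\lceil10\log_2(1+\chi/\delta)\rceil$ in unary. Then write the point's index in the ellipsoid with $1+a/\delta=2^{i/10}$, and one bit saying whether another column follows. The cost is at most

$$
\tfrac12\log_2\det(L'/\lambda)+(m+10)\big(\log_2(1+\chi/\delta)+1.2\big).\tag{9}
$$

Encode the base with $L'=\lambda I$. Let $x_i\sqrt\lambda$ be its singular values before rounding, which are also its column norms. Then $\sum_i\ln(1+x_i^2)\le m\ell$ and $\chi_i\le x_i+\delta$. With $u_i=x_i/\sqrt{1+x_i^2}$,

$$
1+\chi_i/\delta\le\sqrt{1+x_i^2}\,(2+u_i/\delta),\qquad u_i^2\le\min\{1,\ln(1+x_i^2)\}.
$$

The average of the $u_i$ is thus at most $\min\{1,\sqrt\ell\}$. By (9) and concavity of the logarithm, the base costs at most $m(m+10)$ times the first three terms of $\bar b$.

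Appended columns survive a step only if $\Lambda\le\ell$. Encode each with $L'$ equal to the value of $L$ before it was appended. The first term of (9) is then at most $m\ell_2$. Using (8) and $1+\chi/\delta\le\sqrt{2(1+\chi^2)}/\delta$, these columns cost at most $m(m+10)$ times the last term of $\bar b$.

**(2)** We maintain a decomposition $Y=X+S$. Initially $X$ is the unrounded base. When a column is appended, $X$ receives $y$ and $S$ receives $\hat y-y$. In a merge, both are multiplied on the right by $V$, and the rounding error is added to $S$. Then $XX^{\mathsf T}\preceq\hat L$ at all times.

The new errors of an epoch occupy at most $2m$ distinct columns, so their Frobenius norm is at most $\delta\sqrt{2m\lambda}$. Since $\lambda$ grows by a factor of at least $e^\alpha$ between epochs,

$$
\|S\|_F\le\omega\sqrt{m\lambda}\quad\text{at all times}.\tag{10}
$$

Let $\lambda_T$ and $L_T$ be the final values, and put $\ell'=(\sqrt\ell-\omega)^2$. Suppose a merge has occurred. Just before the last increase of $\lambda$, its value was $\lambda'=e^{-\alpha}\lambda_T$, and $\Lambda(\lambda',Y)>\ell$.

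The function $\sqrt{\ln(1+x^2)}$ is 1-Lipschitz, because $\ln(1+x^2)\ge x^2/(1+x^2)$. So (10) and Lemma 4(3) give $\Lambda(\lambda',X)\ge\ell'$. By the AM–GM inequality and Lemma 4(1)–(2),

$$
m\lambda'^pe^{p\ell'}\le\operatorname{tr}(\lambda'I+XX^{\mathsf T})^p\le m\lambda'^p+\operatorname{tr}\hat L^p .
$$

For $p\in\{1/4,1/2\}$, this yields

$$
m\lambda_T^p\le\frac{e^{\alpha/2}}{e^{\ell'/4}-1}\operatorname{tr}\hat L^p .\tag{11}
$$

If no merge has occurred, (11) follows from $\lambda_T=\epsilon e^{-\ell}$ and $\hat L\succeq\epsilon I$.

Next, $(\lambda+x^2)^p$ is $\lambda^{p-1/2}$-Lipschitz in $x$. Lemma 4(1)–(3) and (10) give

$$
\operatorname{tr}L_T^p\le\operatorname{tr}\hat L^p+(1+\omega)m\lambda_T^p .
$$

Appending a column or raising $\lambda$ changes $L^p$ by a PSD matrix, whose nuclear norm equals its trace. For the rounding in a merge, apply Lemma 4(4) to $[\sqrt\lambda I,\ U\Sigma]$ and to the same matrix with $U\Sigma$ rounded. Then apply Lemma 4(5) to $x^{2p}$ on $[\sqrt\lambda,\infty)$. The change of $L^p$ has nuclear norm at most

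$$
\sqrt m\cdot\lambda^{p-1/2}\cdot\sqrt2\,\delta\sqrt{m\lambda}=\sqrt2\,\delta m\lambda^p .
$$

Over all merges, these norms sum to at most $\sqrt2\,\delta m\lambda_T^p/(1-e^{-\alpha/4})\le2\omega m\lambda_T^p$. The traces of all changes telescope, so

$$
V_p\le\operatorname{tr}L_T^p+4\omega m\lambda_T^p\le\operatorname{tr}\hat L^p+(1+5\omega)m\lambda_T^p .
$$

Now apply (11).

**(3)** Fix a nonzero column $g$ of $G_t$, and let $L$ be the matrix before it is processed. The quantities

$$
L_+=L+\hat y\hat y^{\mathsf T},\qquad d_g=\operatorname{tr}L_+^{1/2}-\operatorname{tr}L^{1/2}
$$

describe the outcome if $g$ is accepted, and they are determined before that decision. Write $\|\cdot\|_+$ for the norm induced by $L_+^{-1/2}$. Lemma 6 gives $\|\hat y\|_+^2\le2d_g$.

For $a'\ge a\ge\lambda$ we have $2(\sqrt{a'}-\sqrt a)\ge\sqrt\lambda\ln(a'/a)$. Summing over the ordered eigenvalues,

$$
2d_g\ge\sqrt\lambda\,\ln\frac{\det L_+}{\det L}\ge\sqrt\lambda\,\theta^2/5 .
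$$

Also $\|y-\hat y\|_+^2\le\delta^2\sqrt\lambda$. The triangle inequality now gives $\|y\|_+^2\le2d_g(1+\sqrt5\,\delta/\theta)^2$.

If $\gamma=1$, then $A_t^4\succeq L_+$. If $\gamma<1$, then $\chi\le\theta+\delta\le2\theta$, so $A_t^4\succeq L\succeq L_+/(1+4\theta^2)$. In both cases, Lemma 4(1) gives

$$
g^{\mathsf T}A_t^{-2}g\le\sqrt{1+4\theta^2}\;\gamma\|y\|_+^2\le2K_2\,\gamma d_g .
$$

The number $\gamma d_g$ is the conditional mean of this column's contribution to $V_{1/2}$. Sum over all columns and take expectations. ∎

### Proof of Theorem 2

**Regret.** Put $a_t=\sum_{s\le t}\|A_s-A_{s-1}\|_*$, and define $a'_t$ in the same way from the $B_s$. Then $\|A_t\|_2\le a_t$ and $\|B_t\|_2\le a'_t$. Therefore

$$
\begin{aligned}
\|\Delta_t\|_{(t)}^2-\|\Delta_t\|_{(t-1)}^2
&=\langle\Delta_t,(A_t-A_{t-1})\Delta_tB_t\rangle+\langle\Delta_t,A_{t-1}\Delta_t(B_t-B_{t-1})\rangle\\
&\le D^2\,(a_ta'_t-a_{t-1}a'_{t-1}).
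\end{aligned}
$$

Since $a_T\le V_{1/4}$, Lemma 3(2) bounds the first sum in Lemma 5 by $D^2K_1^2\operatorname{tr}\hat L^{1/4}\operatorname{tr}\hat R^{1/4}$. Here $\hat R$ is the right-side analogue of $\hat L$.

Each column $g$ contributes $gg^{\mathsf T}$ to $\hat L$ in conditional mean, so $\mathbb E\hat L=\bar L$. Lemma 4(2) gives $\mathbb E(\operatorname{tr}\hat L^{1/4})^4\le(\operatorname{tr}\bar L^{1/4})^4$, and likewise on the right. By Hölder's inequality,

$$
\mathbb E\big[\operatorname{tr}\hat L^{1/4}\operatorname{tr}\hat R^{1/4}\big]\le\operatorname{tr}\bar L^{1/4}\operatorname{tr}\bar R^{1/4}.
$$

For the second sum, use $\langle G_t,A_t^{-1}G_tB_t^{-1}\rangle\le\|A_t^{-1}G_t\|_F\|G_tB_t^{-1}\|_F$. Then apply Cauchy–Schwarz, Lemma 3(2)–(3) and concavity of $\operatorname{tr}A^{1/2}$. Altogether,

$$
\mathbb E\,\mathrm{Reg}_T\le K_1^2\,\frac{D^2}{2\eta}\operatorname{tr}\bar L^{1/4}\operatorname{tr}\bar R^{1/4}+K_1K_2\,\eta\sqrt{\operatorname{tr}\bar L^{1/2}\operatorname{tr}\bar R^{1/2}} .
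$$

**Parameters.** For $4\le b<56$, take

$$
\theta=1,\qquad\delta=1/64,\qquad\ell=1/256,\qquad\alpha=2 .
$$

Then $\varphi=5/256$, $\omega<0.035<\sqrt\ell$ and $\bar b<3.95$. Both $K_1$ and $K_2$ are absolute constants.

For $b\ge56$, take

$$
\theta=2^{-b/8},\qquad\delta=\theta^3,\qquad\ell=b\ln2,\qquad\alpha=\theta^2/100 .
$$

Then $\varphi=0.05+5\theta<0.1$ and $\omega\le300\theta<\sqrt\ell/2$. Also

$$
\bar b\le1.3+7b/8+0.1\,(7b/8+2)\le b .
$$

Since $\omega\sqrt\ell=O(1)$, we have $(\sqrt\ell-\omega)^2\ge\max\{\ell/4,\ \ell-O(1)\}$. Hence $K_1=1+O(2^{-b/4})$. Likewise $K_2=1+O(\theta^2)=1+O(2^{-b/4})$.

A single absolute constant $K$ covers both ranges. The counter for $\lambda$ equals $\alpha^{-1}\ln(\lambda e^\ell/\epsilon)$, so (11) and Jensen's inequality give (4). The last claim of the theorem follows from $\operatorname{tr}A^{1/2}\le(\operatorname{tr}A^{1/4})^2$. ∎
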